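# Latency Stabilizes Random Spiking Neural Networks: A Sharp Law for Noise Sensitivity and Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the noise sensitivity and Fourier tails of random integrate-and-fire networks on static inputs, up to factors depending only on the depth $L$ and the threshold $\theta$. For the spike-count classifier, the expected sensitivity to noise of rate $\nu$ is of order $\nu^{2^{-L}}$ at every latency $T$. If the label is read from the output potentials, it is of order $\sqrt\nu+T^{-1}(T^2\nu)^{2^{-L}}$. The spectrum then decays like that of majority up to degree $T^2$, and like that of a deep sign network beyond it. In the limit of large width and latency, the remaining dependence on depth changes from exponential to bounded at $\theta_c=\sqrt{2\operatorname{erf}(2/\sqrt\pi)}\approx1.334$.

## 1 Introduction

A Spiking Neural Network (SNN) spends $T$ time steps on each input, and every step costs time and energy. It is natural to ask whether these steps make its decisions more reliable or less. Araya, Datres and Kutyniok [1] approached this question through Boolean function analysis. For a random network of width $n$ and depth $L$, they bounded the probability that flipping a fraction $\nu=\mathcal O(n^{-1/2})$ of the input bits changes the label. The main term of their bound is

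$$C(1+\theta)\,T^4\,\nu^{2^{-(2L+1)}}\log^{3/2}n .$$

They left open whether the dependence on $T$ and $L$ is intrinsic, and asked how initialization affects stability. We settle the first question in their model with static inputs, and find a phase transition that bears on the second.

**Contributions.**

1. The spike-count classifier of [1] has sensitivity $\Theta(\nu^{2^{-L}})$, uniformly in $T$, $n$ and $\nu\in[1/n,1/2]$.
2. With potential readout, the sensitivity is $\Theta(\sqrt\nu+T^{-1}(T^2\nu)^{2^{-L}})$. Latency of order $\nu^{-1/2}$ is thus necessary and sufficient to reach the $\sqrt\nu$ stability of a halfspace.
3. We obtain matching upper and lower bounds on the Fourier tails of both classifiers.
4. We identify the critical firing threshold for deep networks at large latency.

**Related Works.** Halfspaces have noise sensitivity $\mathcal O(\sqrt\nu)$ [2, 3]. Deep random sign networks, which essentially correspond to $T=1$, lose a square root in each layer and become noise sensitive [4]. The closest precedent for a gain from $T$ is the mean-field trade-off between depth and quantization levels for memoryless activations [5]. The gain parameter $\chi$ below comes from the order-to-chaos theory of [6, 7]. A related transition in recurrent spiking networks was predicted non-rigorously in [8].

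Comparing an SNN with a rate network is standard [9, 10, 11], as is viewing a neuron as a quantizer of its integrated input [12]. Beyond the first layer, however, spike counts depend on the order in which input spikes arrive, which [10] calls unevenness. A comparison accurate to one spike also cannot resolve the regime $T^2\nu\ll1$, where most counts do not change at all. Theorem 1 handles both difficulties.

**Notation.** We write $d_H$ for Hamming distance, $\operatorname{clip}(z)=\min(1,\max(0,z))$, and $\operatorname{sign}(0)=1$. Vectors in $\mathbb R^n$ carry the normalized norm $\|v\|^2=n^{-1}\sum_iv_i^2$. For a random variable, $\|Y\|_p$ is its $L^p$ norm. Unless stated otherwise, the constants $c,C>0$ and those implicit in $\asymp$ depend only on $L$, $\theta$ and any displayed subscripts.

## 2 The Discrete-Time Integrate-and-Fire Model

We use the signed neuron of [1] with leak parameter $\beta=1$, as assumed there. Given weights $w\in\mathbb R^n$, a threshold $\theta>0$ and inputs $x_t\in\{-1,1\}^n$, its real-valued potential and its spikes satisfy

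$$u_t=u_{t-1}+w^\top x_t-\tfrac\theta2(s_{t-1}+1),\qquad s_t=\operatorname{sign}(u_t-\theta),\qquad u_0=0,\quad s_0=-1. \tag{1}$$

Let $I_t=\theta^{-1}\sum_{k\le t}w^\top x_k$ be the integrated input, and let $N_t$ be the number of spikes up to time $t$. Then $I_0=N_0=0$ and $u_t=\theta(I_t-N_{t-1})$, so

$$N_t=N_{t-1}+\mathbf 1\{I_t\ge N_{t-1}+1\}. \tag{2}$$

This defines $N_t(I)$ for any real sequence $I$ with $I_0=0$.

**Networks.** Layer $l$ consists of neurons (1) whose weights are the rows of $W^{(l)}$. Its input is the spike vector $s_t^{(l-1)}$ of the preceding layer. Put $X_t^{(l)}=\sum_{k\le t}s_k^{(l)}$. We consider two classifiers,

$$f^{L,T}=\arg\max_i X^{(L)}_{T,i},\qquad g^{L,T}=\arg\max_i\big(W^{(L)}X_T^{(L-1)}\big)_i ,$$

with ties going to the smaller index. The first is the *spike-count classifier* of [1]. The second is the *potential classifier*, whose output neurons integrate without firing, as in [13].

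**Assumptions.** Inputs are static: $s_t^{(0)}=x\in\{-1,1\}^n$ for all $t$. There are $L\ge2$ layers. Hidden layers have width $n$, and there are two outputs. All weights are independent $\mathcal N(0,1/n)$.

## 3 Noise Sensitivity and Fourier Tails

Identify the two labels with $\pm1$. Let $x$ be uniform, and obtain $y$ by flipping each bit independently with probability $\nu$. For a random classifier $h$ with Fourier–Walsh coefficients $\hat h(S)$, define

$$\mathbf{ENS}_\nu(h)=\mathbb P_{W,x,y}[h(x)\ne h(y)],\qquad \mathbf{Tail}_d(h)=\mathbb E_W\sum_{|S|\ge d}\hat h(S)^2 .$$

Spectral simplicity in the sense of [1] means that the tail is already small at a low degree $d$. The two quantities are linked by the identity [2]

$$\mathbf{ENS}_\nu(h)=\tfrac12\,\mathbb E_W\sum_S\big(1-(1-2\nu)^{|S|}\big)\hat h(S)^2 . \tag{3}$$

## 4 Sharp Noise Stability of SNN Classifiers

We begin with a deterministic estimate. Write $I^b_k=I_k+kb$ for the integrated input after adding a constant current $b$.

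**Theorem 1** (Single neuron). *Let $t\ge1$ and $\alpha\in(0,1]$. Let $I,I'$ be integrated inputs and $\Delta=I-I'$. Suppose there are $z,z'\in\mathbb R$ and $Y,Z\ge0$ such that, for $1\le k\le t$,*

$$|I_k-kz|,\ |I'_k-kz'|\le Z(1+t-k)^{1/2}, \tag{4}$$

$$|\Delta_k|+\Delta_k^4\le Y\,(k/t)^\alpha(1+t-k)^{\alpha/8}. \tag{5}$$

*Then, with $C_\alpha$ depending only on $\alpha$,*

$$\int_{\mathbb R}\big(N_t(I^b)-N_t(I'^b)\big)^2\,db\le C_\alpha(1+Z)Y .$$

The bound does not grow with $t$, although the neuron makes $t$ threshold decisions. As $b$ increases, the count jumps $t$ times. The proof shows that most of these jumps are located by the integrated input at one of the last few steps.

For networks, define

$$D_l(t)=\|X_t^{(l)}(x)-X_t^{(l)}(y)\|,\qquad \Psi_T(\nu)=\sqrt\nu+\frac{(T^2\nu)^{2^{-L}}}{T}.$$

**Theorem 2** (Multi-layer networks). *Fix $L\ge2$ and $\theta>0$. There is $n_0$ such that the following holds for all $n\ge n_0$, all $T\ge1$, and all $x,y$ with $d_H(x,y)=\nu n$ and $0<\nu\le3/4$.*

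*(a) For $0\le l\le L-1$, $\ \mathbb E D_l(T)\asymp T\sqrt\nu+(T\sqrt\nu)^{2^{-l}}$.*

*(b) $\mathbb P_W[g^{L,T}(x)\ne g^{L,T}(y)]\asymp\Psi_T(\nu)$.*

*(c) $\mathbb P_W[f^{L,T}(x)\ne f^{L,T}(y)]\asymp\nu^{2^{-L}}$.*

*(d) Let $\gamma\in(0,1/2)$. The probability that $f^{L,T}(x)\ne f^{L,T}(y)$ and that all output spike counts on $x$ and $y$ lie in $[\gamma T,(1-\gamma)T]$ is at most $C_\gamma\Psi_T(\nu)$.*

The model has no biases, but a positive fraction of every hidden layer never fires. These neurons give each neuron of the next layer an independent Gaussian constant current, to which Theorem 1 applies. The result is, roughly, the recursion $D_l^2\asymp D_{l-1}+D_{l-1}^2$.

Parts (c) and (d) show why counting output spikes wastes the benefit of latency. When both outputs are almost silent, one spike in the first step can decide the label however long the network runs.

**Corollary 3** (Noise sensitivity and spectrum). *For $n\ge n_0$, $T\ge1$, $1/n\le\nu\le1/2$ and integers $1\le d\le cn$,*

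$$\mathbf{ENS}_\nu(f^{L,T})\asymp\nu^{2^{-L}},\qquad \mathbf{Tail}_d(f^{L,T})\asymp d^{-2^{-L}},$$

$$\mathbf{ENS}_\nu(g^{L,T})\asymp\Psi_T(\nu),\qquad \mathbf{Tail}_d(g^{L,T})\asymp\frac1{\sqrt d}+\frac1T\Big(\frac{T^2}{d}\Big)^{2^{-L}} .$$

For small $\epsilon$ and large $n$, the degree needed for $\epsilon$-concentration is therefore $\Theta(\epsilon^{-2^L})$ for $f^{L,T}$. For $g^{L,T}$ it is $\Theta(\epsilon^{-2}+T^2(T\epsilon)^{-2^L})$, which falls to $\Theta(\epsilon^{-2})$ at latency $1/\epsilon$.

The constants above depend on $L$, and the threshold controls how. For a standard normal $G$, put

$$q_0=1,\qquad q_l=\mathbb E\big(2\operatorname{clip}(\sqrt{q_{l-1}}\,G/\theta)-1\big)^2,\qquad \chi_l=\frac4{\theta^2}\,\mathbb P\Big[0<G<\frac{\theta}{\sqrt{q_{l-1}}}\Big].$$

**Theorem 4** (Critical threshold). *The limits $\chi=\lim_l\chi_l$ and $\mathcal E_{L,T}(\nu)=\lim_n\mathbf{ENS}_\nu(g^{L,T})$ exist for $0<\nu\le1/2$. Let $\theta_c=\sqrt{2\operatorname{erf}(2/\sqrt\pi)}$.*

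*(a) We have $\chi>1$ for $\theta<\theta_c$, $\chi=1$ for $\theta=\theta_c$, and $\chi<1$ for $\theta>\theta_c$.*

*(b) For $a>0$, every limit point $\Lambda$ of $T\,\mathcal E_{L,T}(a^2/T^2)$ as $T\to\infty$ satisfies*

$$c\,a\chi^{L/2}\le\Lambda\le C\Big(a\chi^{L/2}+\sum_{j=0}^{L-2}\chi^{j/2}\Big),$$

*where $c,C$ depend only on $\theta$.*

*(c) If $\theta>2$, then for all $L$, $T$ and $\nu$,*

$$\mathcal E_{L,T}(\nu)\le2\Big(\frac2\theta\Big)^{L-1}\sqrt\nu+\frac{2\theta}{(\theta-2)T}.$$

Thus the rescaled sensitivity grows exponentially with depth below $\theta_c$, at most linearly at $\theta_c$, and stays bounded above $\theta_c$. The value $\theta=0.5$ used in the experiments of [1] lies in the exponential phase.

## 5 Conclusion

On static inputs, latency costs nothing in the order of the noise sensitivity. With potential readout it removes the effect of depth on the exponent, down to noise rate $T^{-2}$. With spike-count readout the exponent $2^{-L}$ is intrinsic.

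**Future directions.** Our results do not cover leaky neurons or time-varying inputs. Theorem 4(b) takes $T\to\infty$ at fixed depth. We do not know whether a bound uniform in both $L$ and $T$, like that in part (c), holds for $\theta_c<\theta\le2$.

## Appendix

We use the following standard facts [14, 15].

- **Šidák's inequality.** Centered jointly Gaussian variables satisfy $\mathbb P[|G_j|\le a_j\ \forall j]\ge\prod_j\mathbb P[|G_j|\le a_j]$.
- **Gaussian concentration and Poincaré.** A $\kappa$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb P[F>\mathbb EF+u]\le e^{-u^2/2\kappa^2}$ and $\operatorname{Var}F\le\mathbb E|\nabla F|^2$.
- **Marcinkiewicz–Zygmund.** For i.i.d. $Y_i$ and $p\ge2$, $\|n^{-1}\sum_iY_i-\mathbb EY_1\|_p\le C_pn^{-1/2}\|Y_1\|_p$.

We also use the elementary bound

$$\big\|\sup_k|Y_k|\big\|_p\le\Big(\sum_k\|Y_k\|_p^p\Big)^{1/p}. \tag{6}$$

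### A Proof of Theorem 1

Let $\operatorname{med}$ denote the median, and define the rate-limited version of $I$ by

$$\Phi_0=0,\qquad \Phi_t=\operatorname{med}(\Phi_{t-1},\,I_t,\,\Phi_{t-1}+1).$$

**Lemma 5.** *(i) $N_t=\lfloor\Phi_t\rfloor$. The map $I\mapsto\Phi_t\in[0,t]$ is nondecreasing and $1$-Lipschitz in the maximum norm.*

*(ii) $\min_{0\le k\le t}(I_k+t-k)\le\Phi_t\le\max_{0\le k\le t}I_k$. In particular, $\Phi_t=I_t$ if $0\le I_t-I_k\le t-k$ for all $0\le k\le t$.*

*(iii) Write $I_k=kz+\eta_k$ and $\gamma=\operatorname{dist}(z,\{0,1\})$. Let $m_k=t-k$ if $0<z<1$, and $m_k=k$ otherwise. Then*

$$|\Phi_t-t\operatorname{clip}(z)|\le\max_{0\le k\le t}(|\eta_k|-\gamma m_k).$$

*Proof.* By (2), $N_t=\operatorname{med}(N_{t-1},\lfloor I_t\rfloor,N_{t-1}+1)$. The median commutes with the floor, and is monotone and $1$-Lipschitz. This gives (i). Part (ii) follows by induction from $\min(\Phi_{t-1}+1,I_t)\le\Phi_t\le\max(\Phi_{t-1},I_t)$. For (iii), substitute $I_k=kz+\eta_k$ in (ii), and use $\Phi_t\ge0$ when $z\le0$ and $\Phi_t\le t$ when $z\ge1$. ∎

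If $|\eta_k|\le Z(1+t-k)^{1/2}$ for $k\le t$ and $z\in[\gamma,1-\gamma]$, part (iii) gives

$$|\Phi_t-tz|\le Z+\frac{Z^2}{4\gamma}. \tag{7}$$

**Step 1: switching points.** Fix one sequence $I$ satisfying (4), and regard $\Phi_k(I^b)$ as a function of $b$. It is continuous and piecewise affine, and increases from $0$ to $k$. On each piece its slope is either $k$ or the slope of $\Phi_{k-1}$. Hence its slope lies in $[0,k]$, and $\Phi_t-\Phi_j$ is nondecreasing in $b$ for $j\le t$.

For $1\le i\le t$, define

$$b_i=\min\{b:\Phi_t(I^b)\ge i\},\qquad \tau_i=\max\{k\le t:I_k^{b_i}\in\mathbb Z\}.$$

Then $N_t(I^b)=\sum_i\mathbf 1\{b\ge b_i\}$ and $\Phi_t(I^{b_i})=i$. The count depends only on the floors of the $I_k^b$ and jumps at $b_i$, so $\tau_i\ge1$.

**Step 2: most $\tau_i$ are close to $t$.** Let $M(j)=\#\{i:\tau_i\le j\}$. We claim that

$$M(j)\le j,\qquad M(t-m)\le6(1+Z)^2\,t\,m^{-1/3}\qquad(1\le j,m\le t). \tag{8}$$

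If $\tau_i\le j$, the floors of $I_{j+1}^b,\dots,I_t^b$ are constant near $b_i$. The recursion for the count is monotone and $1$-Lipschitz, so the jump of $N_t$ at $b_i$ is at most that of $N_j$. The jumps of $N_j$ sum to $j$, which proves the first bound.

For the second, let $j=t-m$ and suppose $\tau_i\le j$. At $b=b_i$, $\Phi_t$ is an integer and $I_t^b$ is not. So $\Phi_t-\Phi_{t-1}\in\{0,1\}$, and $\Phi_{t-1}$ is an integer. Repeating this argument gives $\Phi_t-\Phi_j\in\{0,\dots,m\}$. Thus $b_i$ lies in one of $m+1$ level sets of the monotone function $\Phi_t-\Phi_j$. These sets are intervals, and on them $\Phi_t$ has slope at most $t-m$.

Put $\gamma=1/(2\sqrt m)$, $\kappa=Z+Z^2\sqrt m/2$ and $J=\{b:\gamma\le z+b\le1-\gamma\}$. Applying (7) at the endpoints of $J$ gives two facts.

- At most $2t\gamma+2\kappa+1$ of the $b_i$ lie outside $J$.
- $\int_J(t-\partial_b\Phi_t)\,db\le2\kappa$. Hence the $m+1$ intervals have total length at most $2\kappa/m$ inside $J$.

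On an interval of length $\ell$, $\Phi_t$ takes at most $1+t\ell$ integer values. Therefore

$$M(t-m)\le2t\gamma+2\kappa+m+2+\frac{2t\kappa}m\le m+2+\frac{t}{\sqrt m}(1+4Z+2Z^2).$$

For $m\le t^{2/3}$ this is at most $4(1+Z)^2t/\sqrt m$. For general $m$, apply this bound with $\lfloor m^{2/3}\rfloor\ge m^{2/3}/2$ in place of $m$, and use the monotonicity of $M$. This proves (8).

By Hölder's inequality,

$$\frac1t\sum_i\Big(\frac{\tau_i}t\Big)^{\alpha-1}(1+t-\tau_i)^{\alpha/8}\le\Big[\frac1t\sum_i\Big(\frac{\tau_i}t\Big)^{-\frac{1-\alpha}{1-\alpha/2}}\Big]^{1-\alpha/2}\Big[\frac1t\sum_i(1+t-\tau_i)^{1/4}\Big]^{\alpha/2}\le C_\alpha(1+Z). \tag{9}$$

Indeed, by (8) the $i$-th smallest of the $\tau$'s is at least $i$, so the first bracket is at most $2/\alpha$. Summation by parts and (8) bound the second by $1+\frac32(1+Z)^2\sum_mm^{-13/12}$.

**Step 3: first moment.** In this step we use only (4) and the bound on $|\Delta_k|$ in (5). The sequences $I(\lambda)=I-\lambda\Delta$, $0\le\lambda\le1$, satisfy (4) with interpolated slope and the same $Z$. By monotonicity, $b_i(\lambda)$ is Lipschitz in $\lambda$.

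The graph of $b_i$ is covered by finitely many of the lines $\{(\lambda,b):I_k(\lambda)+kb=j\}$, with $1\le k\le t$ and $j\in\mathbb Z$. Away from the finitely many intersections of distinct lines, it locally follows the unique line through its current point. Hence $|\partial_\lambda b_i|=|\Delta_{\tau_i}|/\tau_i$ for all but finitely many $\lambda$. By (9),

$$\int|N_t(I^b)-N_t(I'^b)|\,db\le\int_0^1\sum_i\frac{|\Delta_{\tau_i(\lambda)}|}{\tau_i(\lambda)}\,d\lambda\le C_\alpha(1+Z)Y. \tag{10}$$

**Step 4: second moment.** For integers $j\ge1$, put $I^{[j]}_k=I_k-\operatorname{med}(-j,\Delta_k,j)$. This sequence satisfies (4) with $Z+j$. For every $b$, its count differs from that of $I$ by at most $j$, by Lemma 5(i). Also $|I^{[j]}_k-I'_k|=(|\Delta_k|-j)_+\le\Delta_k^4/j^3$. Applying (10) to $I^{[j]}$ and $I'$ gives

$$\int\big(|N_t(I^b)-N_t(I'^b)|-j\big)_+\,db\le C_\alpha(1+Z+j)\,Yj^{-3}.$$

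Every integer $N$ satisfies $N^2=|N|+2\sum_{j\ge1}(|N|-j)_+$. Summing over $j$ and adding (10) proves the theorem. ∎

### B Rates and Silent Neurons

Fix $x,y$ as in Theorem 2 and run the network for all $t\ge1$. Primes denote quantities computed from $y$. Let $\mathcal F_l$ be the $\sigma$-field generated by $W^{(1)},\dots,W^{(l)}$. Define the rate network and the tracking error by

$$r^{(0)}=x,\qquad r^{(l)}=2\operatorname{clip}\big(W^{(l)}r^{(l-1)}/\theta\big)-1,\qquad K_l(t)=\|X_t^{(l)}-tr^{(l)}\|.$$

For a neuron of layer $l$ with weights $w$, write $I_k=kz+\eta_k$, where $z=w^\top r^{(l-1)}/\theta$. Given $\mathcal F_{l-1}$, the neurons of layer $l$ are i.i.d. The variables $\eta_k$ and $\Delta_k=I_k-I'_k$ are then centered Gaussian, with standard deviations $K_{l-1}(k)/\theta$ and $D_{l-1}(k)/\theta$.

**Lemma 6.** *For every $p\ge2$, $t\ge1$, $l\le L-1$ and every neuron,*

$$\|K_l(t)\|_p,\ \|\eta_t\|_p,\ \|N_t-t\operatorname{clip}(z)\|_p\le C_p,\qquad \|z-z'\|_p\le C_p\sqrt\nu .$$

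*Consequently,*

$$\|N_t-N_t'\|_p\le C_p(1+t\sqrt\nu). \tag{11}$$

*Proof.* An $L^p$ bound on every coordinate of a vector gives the same bound on its normalized norm. Since $\|x-y\|=2\sqrt\nu$ and $\operatorname{clip}$ is Lipschitz, the estimate on $z-z'$ follows by induction over layers.

Next, let $\gamma=\operatorname{dist}(z,\{0,1\})$. All centered Gaussian densities are bounded by an absolute constant on $[1/4,3/4]$. Hence $\mathbb P[|r_i^{(l)}|\le u]\le Cu$, and Jensen's inequality gives $\mathbb E\|r^{(l)}\|^{-1/2}\le n^{-1}\sum_i\mathbb E|r_i^{(l)}|^{-1/2}\le C$. For a neuron of layer $l$ it follows that $\mathbb E\gamma^{-1/2}\le C\,\mathbb E\|r^{(l-1)}\|^{-1/2}\le C$.

We now induct over layers, for all $p$ at once, starting from $K_0=0$. The bounds on $K_{l-1}$ give those on $\eta_k$. Put $\delta=1/(4p+1)$ and

$$V=\max_{k\le t}|\eta_k|\,(1+\min(k,t-k))^{-\delta}.$$

By (6) with exponents larger than $1/\delta$, every moment of $V$ is bounded uniformly in $t$. Lemma 5(iii) yields

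$$|\Phi_t-t\operatorname{clip}(z)|\le V+\sup_{m\ge0}(Vm^\delta-\gamma m)\le V+V(V/\gamma)^{1/(4p)}.$$

By Cauchy–Schwarz and $\mathbb E\gamma^{-1/2}\le C$, the right side is bounded in $L^p$. Finally, $|N_t-\Phi_t|<1$, and the coordinates of $X_t^{(l)}-tr^{(l)}$ are $2(N_t-t\operatorname{clip}(z))$. ∎

**Lemma 7.** *For $0\le l\le L-1$ there is an event $\mathcal G_l\in\mathcal F_l$, of probability at least $1-Ce^{-cn}$, on which:*

*(i) $K_l(k),K'_l(k)\le C\log^{l/2}(2k)$ for all $k\ge1$.*

*(ii) There is a set $B_l$ of at least $cn$ coordinates with $s^{(l)}_{k,i}=s'^{(l)}_{k,i}=r_i^{(l)}=r_i'^{(l)}$ for all $k\ge1$.*

*(iii) If $l\ge1$, there is a set $A_l$ of at least $cn$ neurons, disjoint from $B_l$, with $N_1=N'_1=0$ and $N_k,N'_k\ge\lfloor k/2\rfloor$ for all $k$.*

*Moreover, given $\mathcal F_l$ and on $\mathcal G_l$, each neuron of layer $l+1$ is silent forever on both inputs with probability at least $c$.*

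We first record how (ii) is used. For a neuron of layer $l+1$, put $b=\theta^{-1}\sum_{i\in B_l}w_ir_i^{(l)}$, $\tilde z=z-b$ and $\tilde z'=z'-b$. Then

$$I_k=kb+k\tilde z+\eta_k,\qquad I'_k=kb+k\tilde z'+\eta'_k. \tag{12}$$

Given $\mathcal F_l$, the variable $b$ is centered Gaussian with variance in $[c,\theta^{-2}]$. It is independent of $(\tilde z,\tilde z',\eta,\eta')$, which involves only weights outside $B_l$. In particular, $b$ is independent of $\Delta$.

*Proof.* For $l=0$, take $B_0=\{i:x_i=y_i\}$. For the inductive step, condition on $\mathcal F_{l-1}$ and assume $\mathcal G_{l-1}$.

Let $\kappa_t=C\log^{(l-1)/2}(2t)$, which bounds $K_{l-1}(k)$ for $k\le t$. By Lemma 5(iii), $K_l(t)\le2+2F_t$, where

$$F_t=\Big(n^{-1}\sum_i\max_{k\le t}\eta_{k,i}^2\Big)^{1/2}.$$

This has mean at most $C\kappa_t\sqrt{\log 2t}$, and is $\kappa_t/(\theta\sqrt n)$-Lipschitz in the standardized weights. So it exceeds its mean by $2\kappa_t\sqrt{\log2t}/\theta$ with probability at most $(2t)^{-2n}$. Summing over $t$ and both inputs proves (i).

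For one neuron, consider the event that $|\tilde z|,|\tilde z'|\le1/16$ and $|\eta_k|,|\eta'_k|\le k/16$ for all $k$. Since $\eta_k,\eta_k'$ have variance at most $Ck$, Šidák's inequality bounds its probability below by a constant. Suppose it occurs.

- If $b\in(-1/2,-1/4)$, then $z,z'$ and all $I_k,I'_k$ with $k\ge1$ are negative. The neuron is silent and qualifies for $B_l$.
- If $b\in(5/8,7/8)$, then $k/2<I_k,I_k'<k$. By monotonicity, the neuron qualifies for $A_l$.

Both cases have probability at least $c$, and Hoeffding's inequality gives (ii) and (iii). The first case also proves the last assertion. ∎

### C Proof of Theorem 2

Put $\psi_l(t)=t\sqrt\nu+(t\sqrt\nu)^{2^{-l}}$. Then $D_0=\psi_0$ and $\psi_{L-1}(T)=T\Psi_T(\nu)$. Note that $\nu\ge1/n$. Part (a) follows from the following two estimates, which we prove for all $t\ge1$, $p\ge2$ and $l\le L-1$:

$$\|D_l(t)\|_p\le C_p\psi_l(t), \tag{13}$$

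$$\mathbb P\big[\mathcal G_l\cap\{D_l(t)\ge c\psi_l(t)\}\big]\ge\tfrac12. \tag{14}$$

**Proof of (13).** We induct on $l$. If $t\sqrt\nu\ge1$, use (11). Otherwise put $\alpha=2^{1-l}$ and $\varepsilon=(t\sqrt\nu)^\alpha\in[n^{-1/2},1]$. For a neuron of layer $l$, the induction hypothesis gives

$$\big\||\Delta_k|+\Delta_k^4\big\|_p\le C_p\,\varepsilon\,(k/t)^\alpha\qquad(k\le t).$$

Let $Z,Y$ be the smallest numbers satisfying (4) and (5), with $z,z'$ as in Appendix B. By Lemma 6 and (6) with large exponents, $\|Z\|_p\le C_p$ and $\|Y\|_p\le C_p\varepsilon$ for every $p$.

Set $\mu=\mathbb E[(N_t-N'_t)^2\mid\mathcal F_{l-1}]$. On $\mathcal G_{l-1}$, the current $b$ in (12) has bounded density, and $Y,Z$ do not depend on it. Integrating over $b$ with Theorem 1 gives $\mu\le C\,\mathbb E[(1+Z)Y\mid\mathcal F_{l-1}]$. Off $\mathcal G_{l-1}$ we use (11) and Cauchy–Schwarz. Together these yield

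$$\|\mu\|_p\le C_p\varepsilon+C_pe^{-cn/p}\le C_p\varepsilon . \tag{15}$$

This argument also applies to the output layer $l=L$.

For a hidden layer, $D_l(t)^2=4n^{-1}\sum_i(N_{t,i}-N'_{t,i})^2$. The conditional Marcinkiewicz–Zygmund inequality and (11) give $\|D_l(t)^2-4\mu\|_p\le C_pn^{-1/2}\le C_p\varepsilon$. Hence $\|D_l(t)\|_{2p}\le C_p\sqrt\varepsilon\le C_p\psi_l(t)$.

**Proof of (14).** By Lemma 6 and (6), there is a constant $R$ such that the events

$$\mathcal A_l=\{K_l(k),K'_l(k)\le R(1+t-k)^{1/2}\text{ for all }k\le t\},\qquad l\le L-1,$$

hold simultaneously with probability at least $3/4$. Condition on $\mathcal F_{l-1}$, and assume $\mathcal G_{l-1}\cap\mathcal A_{l-1}$ and $D:=D_{l-1}(t)\ge c\psi_{l-1}(t)$. For a neuron of layer $l$, let $\mathcal H$ be the event

$$|\tilde z|,|\tilde z'|\le\tfrac1{16},\qquad |\eta_t-\eta_k|,\ |\eta'_t-\eta'_k|\le\tfrac{t-k}{16}\quad(0\le k<t).$$

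These increments have variance at most $C(t-k)$, so Šidák's inequality gives $\mathbb P[\mathcal H]\ge p_0$ for a constant $p_0>0$. Since $\Delta_t\sim\mathcal N(0,D^2/\theta^2)$, the event $\mathcal H\cap\{|\Delta_t|\ge p_0D/(2\theta)\}$ has probability at least $p_0/2$. It is independent of $b$.

We claim that on $\mathcal H$,

$$\mathbb P_b\big[|N_t-N'_t|\ge\max(1,|\Delta_t|/2)\big]\ge c\min(1,|\Delta_t|).$$

For $t=1$, we have $|\Delta_1|\le1/4$, and the counts differ for $b$ in a subinterval of $[7/8,9/8]$ of length $|\Delta_1|$. For $t\ge2$ and $b\in[1/8,7/8]$, Lemma 5(ii) gives $N_t=\lfloor I_t\rfloor$ and $N'_t=\lfloor I_t-\Delta_t\rfloor$. On each interval of $b$ of length $1/t$, these floors differ by the stated amount on a fraction $\min(1,|\Delta_t|)$ of the interval. There are $\lfloor3t/4\rfloor\ge3t/8$ disjoint such intervals in $[1/8,7/8]$. In both cases the density of $b$ is bounded below on the relevant range, which proves the claim.

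Thus each neuron independently has $(N_t-N_t')^2\ge c\max(1,D^2)$ with probability at least $c\min(1,D)\ge c'n^{-1/2}$. By Chernoff's bound, with probability at least $1-e^{-c\sqrt n}$,

$$D_l(t)^2\ge c\max(D,D^2)\ge c'\psi_l(t)^2 .$$

A union bound over layers proves (14) for $n\ge n_0$.

In the remaining parts we condition on $\mathcal F_{L-1}$ and work on $\mathcal G_{L-1}$. Its complement has probability at most $Ce^{-cn}\le C\sqrt\nu$, which is harmless in every upper bound.

**Part (b).** The difference of the two output weight vectors is Gaussian. So the flip probability equals $\mathbb P[\operatorname{sign}I_T\ne\operatorname{sign}I'_T]$ for a single output neuron. By (12), this is the probability that $b$ falls in an interval of length $|\Delta_T|/T$. The endpoints are independent of $b$, and are centered Gaussian with variance at most $\theta^{-2}$.

The conditional flip probability is therefore at most $CD_{L-1}(T)/T$. With probability at least $1/2$, both endpoints lie in a fixed bounded interval and $|\Delta_T|\ge cD_{L-1}(T)$. So it is also at least $cD_{L-1}(T)/T$. Now apply (13) and (14).

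**Part (c), upper bound.** Let $\omega$ be the supremum of $|\Delta_k|/k$ over $k\ge1$ and both output neurons. Write their currents in (12) as $v+u$ and $v-u$, where $u,v$ are independent Gaussians. Fix everything except $u$.

The indicators $F(u),F'(u)$ of label $1$ on $x$ and $y$ are nondecreasing in $u$. By monotonicity of the counts, $F(u-\omega)\le F'(u)\le F(u+\omega)$. The labels can thus differ only on an interval of length $2\omega$, and the flip probability on $\mathcal G_{L-1}$ is at most $C\,\mathbb E\omega$.

For $k\le\nu^{-1/2}$, (13) and $L\ge2$ give $\|\Delta_k/k\|_4\le C\nu^{2^{-L}}k^{-1/2}$. For larger $k$, use $|\Delta_k|/k\le|z-z'|+(|\eta_k|+|\eta'_k|)/k$. By Lemma 6 and (6),

$$\|\omega\|_4\le C\big(\nu^{2^{-L}}+\nu^{1/2}+\nu^{3/8}\big)\le C\nu^{2^{-L}}.$$

**Part (c), lower bound.** By (14), we may assume $D:=D_{L-1}(1)\ge c\nu^{2^{-L}}$. Consider output neuron $2$, and put $\zeta=-\theta^{-1}\sum_{i\in A_{L-1}}w_i$. Let $H_k,H'_k$ be the average spike counts over $A_{L-1}$. Then $H_1=H'_1=0$, and $H'_k\ge k/3$ for $k\ge2$.

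Let $P$ be the orthogonal projection that removes the coordinates in $B_{L-1}$ and the mean over $A_{L-1}$. With $U_k=\theta^{-1}w^\top PX_k^{(L-1)}$,

$$I_k=k(b+\zeta)-2\zeta H_k+U_k,\qquad I'_k=k(b+\zeta)-2\zeta H'_k+U'_k .$$

Here $b$, $\zeta$ and $(U,U')$ are independent, and $b,\zeta$ have variances in $[c,C]$.

By Lemma 7(i) and (6), there is a constant $R$ such that $|U_k|,|U'_k|\le Rk$ for all $k$ with probability at least $0.9$. Also $U_1-U'_1=\Delta_1\ge D/\theta$ with probability at least $0.15$. Both hold with probability at least $0.05$. Given such $U,U'$, the event

$$3R+2\le\zeta\le3R+3,\qquad 1-U_1\le b+\zeta<1-U'_1$$

has probability at least $cD$. On it, $I_1\ge1>I'_1$, and $I'_k\le k(1+2R-2\zeta/3)<0$ for $k\ge2$. So neuron $2$ fires on $x$ in the first step and never fires on $y$.

Independently, neuron $1$ is silent on both inputs with probability at least $c$. The labels of $x$ and $y$ are then $2$ and $1$, for every $T$.

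**Part (d).** For an output neuron, let $Z$ be the smallest number satisfying (4) at $t=T$, and put $\kappa=Z+Z^2/(2\gamma)$. Fix an integer $j\in[\gamma T,(1-\gamma)T]$. If $\kappa+1<\gamma T/2$, then (7) with margin $\gamma/2$ and monotonicity in $b$ show that $N_T=j$ forces $|Tz-j|\le\kappa+1$. Hence

$$\mathbb P_b[N_T=j]\le C_\gamma(1+Z^2)/T .$$

This bound is trivial if $\kappa+1\ge\gamma T/2$, and it holds for $N_T'$ as well.

Now replace the two output counts on $x$ by those on $y$, one at a time. A replacement changes the label only if the other neuron's count takes one of $|N_T-N'_T|$ values determined by the replaced neuron. The two neurons are conditionally independent. So on $\mathcal G_{L-1}$ the event in (d) has probability at most

$$\frac{C_\gamma}T\,\|1+Z^2\|_2\,\Big\|\mathbb E\big[|N_T-N_T'|\,\big|\,\mathcal F_{L-1}\big]\Big\|_2\le\frac{C_\gamma}{T}\,\psi_{L-1}(T).$$

The last step uses (11) if $T\sqrt\nu\ge1$. Otherwise it uses (15) and $|N|\le N^2$ for integers. ∎

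### D Proof of Corollary 3

Let $\Psi(\nu)=\nu^{2^{-L}}$ for $f^{L,T}$, and $\Psi=\Psi_T$ for $g^{L,T}$. In both cases $\Psi$ is increasing and concave, $\Psi(0)=0$, and $\Psi(\delta\nu)\ge\sqrt\delta\,\Psi(\nu)$ for $\delta\le1$.

The Hamming distance $m$ between $x$ and $y$ is $\operatorname{Bin}(n,\nu)$, and $\mathbb P[m>3n/4]\le e^{-n/8}$. Theorem 2 and Jensen's inequality give $\mathbf{ENS}_\nu\le C\Psi(\nu)$. Since $n\nu\ge1$, the Paley–Zygmund inequality gives $\mathbb P[m\ge n\nu/2]\ge1/8$. This proves the matching lower bound.

By (3), $\mathbf{Tail}_d\le3\,\mathbf{ENS}_{1/d}\le C\Psi(1/d)$ for $2\le d\le n$. The bound $C\Psi(1/d)$ is trivial for $d=1$. Conversely, (3) gives

$$\mathbf{ENS}_\nu\le\mathbf{Tail}_d+\nu\sum_{j=1}^d\mathbf{Tail}_j\le\mathbf{Tail}_d+C\nu d\,\Psi(1/d),$$

because $\Psi(1/j)\le\sqrt{d/j}\,\Psi(1/d)$. Take $\nu=\delta/d$, with $\delta\le1/2$ and $d\le\delta n$. Then $\mathbf{Tail}_d\ge(c\sqrt\delta-C\delta)\Psi(1/d)$. A small constant $\delta$ completes the proof. ∎

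### E Proof of Theorem 4

**Part (a).** Write $q_l=Q(q_{l-1})$. The map $Q$ takes values in $[1/2,1]$. Its integrand lies in $[0,1]$, so differentiating the Gaussian density gives $|Q'(q)|\le\mathbb E(G^2-1)_+/(2q)<1/2$ on this interval. Thus $q_l$ converges geometrically to a fixed point $q_*$. It follows that $\chi_l\to\chi$ geometrically, and

$$\Gamma_l:=\prod_{j=1}^l\sqrt{\chi_j}\asymp\chi^{l/2}, \tag{16}$$

with constants depending only on $\theta$.

Let $\varphi$ be the standard normal density, $\rho=\theta/\sqrt{q_*}$ and $p(\rho)=\int_0^\rho\varphi$. Integration by parts gives $\int_0^\rho u(\rho-u)\varphi(u)\,du=\rho\varphi(0)-p(\rho)$. The equation $q_*=Q(q_*)$ therefore becomes

$$\theta^2=\rho^2-4\varphi(0)\rho+4p(\rho).$$

The right side is strictly increasing in $\rho>0$, because $|\varphi'|<1/4$. Since $\chi=4p(\rho)/\theta^2$, we obtain $\theta^2(1-\chi)=\rho(\rho-\sqrt{8/\pi})$. At $\rho=\sqrt{8/\pi}$ we have $\theta^2=4p(\rho)=2\operatorname{erf}(2/\sqrt\pi)$. This proves (a).

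**The infinite-width limit.** Fix $T$ and $\nu$. Attach to each coordinate of each layer the vector $((X_k,X'_k)_{k\le T},r,r')$. Let $\Sigma$ be the empirical second-moment matrix of these vectors in one layer. Given $\Sigma$, the vectors of the next layer are i.i.d. images of $(I,I',z,z')\sim\mathcal N(0,\Sigma/\theta^2)$ under a bounded map.

By (2), this map is continuous outside the hyperplanes $\{I_k=j\}$ and $\{I'_k=j\}$ with integer $j\ge1$. These are null for every centered Gaussian law. By the law of large numbers and induction, all the matrices converge in probability to deterministic limits.

From now on, all variables refer to this limit. In particular, $D_l(t)=\|X_t^{(l)}-X_t'^{(l)}\|_2$ is deterministic. The estimates of Lemma 6 and (13) pass to the limit. The limiting laws are invariant under exchanging primed and unprimed variables, since this holds at layer $0$.

A Gaussian hyperplane separates two vectors with probability equal to their angle divided by $\pi$. Since $\|X_T^{(L-1)}\|_2>0$ by Lemma 7(ii), the limit $\mathcal E_{L,T}(\nu)$ exists and

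$$\mathcal E_{L,T}(\nu)=\frac2\pi\arcsin\frac{D_{L-1}(T)}{2\|X_T^{(L-1)}\|_2}. \tag{17}$$

**A one-layer inequality.** By exchangeability, the Gaussian vectors $I^+=(I+I')/2$ and $I^-=(I-I')/2$ are independent. Given $I^+$, the variables $\Phi_t(I)$ and $\Phi_t(I')$ have the same law. Hence

$$\mathbb E(\Phi_t-\Phi'_t)^2\le4\,\mathbb E\operatorname{Var}(\Phi_t\mid I^+).$$

Let $\tau$ be the last $k\in\{0,\dots,t\}$ with $\Phi_k=I_k$. Then $\Phi_t$ equals $I_\tau$ plus an integer. A Lipschitz function that agrees with an affine function on a set has the same gradient almost everywhere on that set. So the gradient of $\Phi_t$, in standard Gaussian coordinates for $I^-$, has squared length $D_{l-1}(\tau)^2/(4\theta^2)$ almost everywhere. The Poincaré inequality and $N_t=\lfloor\Phi_t\rfloor$ give

$$D_l(t)\le\frac2\theta\big(\mathbb E\,D_{l-1}(\tau)^2\big)^{1/2}+2. \tag{18}$$

**Part (c).** Take maxima over $t\le T$ in (18) and iterate from $D_0(t)=2t\sqrt\nu$. This gives

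$$D_{L-1}(T)\le2T\sqrt\nu\,(2/\theta)^{L-1}+\frac{2\theta}{\theta-2}.$$

By Lemma 5(ii), $\mathbb EN_T\le\sum_{k\le T}\mathbb E(I_k-I_{k-1})_+=T/(\theta\sqrt{2\pi})<T/5$. Thus $\|X_T^{(L-1)}\|_2\ge3T/5$. Now use (17) and $\arcsin u\le\pi u/2$.

**Part (b), upper bound.** Let $\nu=a^2/T^2$ and $\bar D_l=\limsup_T\max_{t\le T}D_l(t)$. This is finite by (13), and $\bar D_0=2a$. Fix $\delta>0$. If $\tau>\delta T$, then $I_\tau/\tau\in[0,1]$, so

$$\operatorname{dist}(z,[0,1])\le\max_{\delta T<k\le T}|\eta_k|/k .$$

The right side tends to $0$ in $L^2$, by Lemma 6 and (6). Since $z\sim\mathcal N(0,q_{l-1}/\theta^2)$, it follows that $\limsup_T\max_{t\le T}\mathbb P[\tau>\delta T]\le\theta^2\chi_l/4$.

If $\tau\le\delta T$, then (13) gives $D_{l-1}(\tau)\le C(\delta a+(\delta a)^{2^{1-l}})$. Insert both bounds in (18), and let $T\to\infty$ and then $\delta\to0$. We obtain $\bar D_l\le\sqrt{\chi_l}\,\bar D_{l-1}+2$, and therefore

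$$\bar D_l\le2a\Gamma_l+2\sum_{j=1}^l\Gamma_l/\Gamma_j. \tag{19}$$

**Part (b), lower bound.** At finite width, the Fourier expansion writes $\mathbb ED_l(T)^2$ as a nonnegative combination of the functions $1-(1-2\nu)^d$. So in the limit $D_l(T)^2$ is concave in $\nu\in[0,1/2]$ and vanishes at $0$. Thus $D_l(T)^2/\nu$ is nonincreasing. Comparing $\nu=a^2/T^2$ with a fixed $\nu_0$ and using Lemma 6,

$$\liminf_{T\to\infty}\frac{D_l(T)^2}{a^2}\ge\frac{e_l(\nu_0)}{\nu_0},$$

where $e_l(\nu_0)=\mathbb E(r^{(l)}-r'^{(l)})^2$ is computed at noise rate $\nu_0$.

We have $e_0=4\nu_0$. In layer $l$, the difference $z-z'$ has variance $e_{l-1}/\theta^2$ and is independent of $z+z'$. Dominated convergence gives $e_l/e_{l-1}\to\chi_l$ as $\nu_0\to0$. Hence

$$\liminf_{T\to\infty}D_l(T)\ge2a\Gamma_l. \tag{20}$$

Finally, Lemma 6 gives $\|X_T^{(L-1)}\|_2/T\to\sqrt{q_{L-1}}\in[2^{-1/2},1]$. By (17),

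$$T\,\mathcal E_{L,T}(a^2/T^2)=\frac{D_{L-1}(T)}{\pi\sqrt{q_{L-1}}}\,(1+o(1)).$$

Combining this with (16), (19) and (20) proves (b). ∎
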